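# A Short Convergence Proof for Low-Rank Matrix Learning with Inexact Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FaNCL algorithm of Yao, Kwok, Wang and Liu learns low-rank matrices under nonconvex regularizers, with a few power iterations in place of the full SVD. Their main theorem says that every limit point is critical, provided that the inexact step returns its input only at exact proximal fixed points. We give a short, self-contained proof, based on one observation: the last inner iterations of the steps approaching a limit point converge, along a subsequence, to a valid inner iteration that reproduces this point. No estimate on the accuracy of the power method is needed. The same argument covers the accelerated algorithm and all warm-start schemes, for any continuously differentiable loss that is bounded below. For the pseudocode as printed, we also show that the hypothesis can be removed.

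## 1 Introduction

Matrix completion and many related learning tasks seek a low-rank matrix that fits the data. Nonconvex penalties on the singular values are attractive here, as they shrink the large singular values less than the nuclear norm does. Their proximal operators can be read off from an SVD [4], but this is costly on large matrices.

FaNCL (Fast NonConvex Low-rank learning) [1], [2] instead takes the SVD in a subspace found by the power method. It accepts the result once the objective has dropped enough. Its limit points are claimed to be critical in [1, Theorem 3.9], and those of the accelerated FaNCL-acc in [1, Theorem 3.12]. A related statement for general inexact steps is [3, Corollary 4.8].

Other analyses of inexact steps assume decaying errors [5], [6], [7] or a bound on a subgradient residual [8]. FaNCL enforces neither. For *exact* steps, the shortest argument we know is the standard one, as presented by Pauwels [9, Theorem 4] (see also [10]). The steps tend to zero, the proximal operator has a closed graph, and its fixed points are stationary. This use of closed graphs goes back to Zangwill [11] and Meyer [12].

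The appendix containing the proofs of [1] was not available to us. As we recall it, the proof there takes the limit inside the inexact step and then applies the hypothesis. That plan is due to its authors. The exchange of limits needs an argument, however, because the step can be discontinuous and its inner loop has no fixed length.

In this paper, we take the limit of only the *last* inner iteration, together with all the factors that it computes. The proof for exact steps then carries over at the cost of one extra subsequence. The gains are that (i) none of the preparatory results of [1] is used (Table 1); (ii) acceleration needs no separate treatment; and (iii) the assumptions on the loss are weaker.

**Table 1.** The development in [1] and the proof given here.

| | in [1] | here |
|---|---|---|
| accuracy of the approximate step | Propositions 3.3, 3.5 | not used |
| descent of the exact step | Lemma 3.4 | not used |
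| difference-of-convex decomposition | Proposition 3.6 | any decomposition works |
| bounded iterates | Propositions 3.7, 3.10 | not used |
| acceleration | separate theorem | same proof |
| loss | Lipschitz gradient, coercive | $C^1$, bounded below |

**Notation:** We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The $i$th largest singular value of $X$ is $\sigma_i(X)$, and its column space is $\operatorname{span}(X)$. A matrix $Q$ is *orthonormal* if $Q^\top Q=I$. The subdifferential of a convex function is denoted by $\partial$.

## 2 Background

### 2.1 Proximal Algorithm

Let $\lambda>0$ and $d=\min(m,n)$. The problem is

$$\min_{X\in\mathbb R^{m\times n}}F(X)\equiv f(X)+\lambda r(X),\qquad r(X)=\sum_{i=1}^d\hat r(\sigma_i(X)).\tag{1}$$

We need two assumptions.

- **B1.** $f$ is continuously differentiable and bounded below.
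- **B2.** $\hat r:[0,\infty)\to[0,\infty)$ is lower semicontinuous.

Both follow from assumptions A1–A3 of [1]. There, $f$ is coercive and has a $\rho$-Lipschitz gradient with $\rho\le1$, while $\hat r$ is concave and nondecreasing with $\hat r(0)=0$. Such an $\hat r$ is continuous on $(0,\infty)$ and minimal at $0$, so B2 holds.

Fix $\tau>0$, and put $\mu=\lambda/\tau$ and

$$Z(X)=X-\tfrac1\tau\nabla f(X),\qquad \operatorname{prox}_{\mu r}(Z)=\operatorname*{Argmin}_Y\ \tfrac12\|Y-Z\|_F^2+\mu r(Y).$$

We call $X$ a *proximal fixed point* if $X\in\operatorname{prox}_{\mu r}(Z(X))$. Critical points are defined as in [1].

**Definition 1** ([13]). Given a decomposition $r=\breve r-\tilde r$ into real-valued convex functions, $X$ is a *critical point* of (1) if $0\in\nabla f(X)+\lambda(\partial\breve r(X)-\partial\tilde r(X))$.

### 2.2 Inexact Proximal Step

We call one inner iteration [1, Algorithms 1 and 2] a *pass*. It takes an input $C\in\mathbb R^{m\times n}$ and an orthonormal warm start $R\in\mathbb R^{n\times k}$. With $Z=Z(C)$ and $\ell=\min(m,k)$, it computes an output $X^+$ through

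$$ZR=Q_1T_1,\qquad ZZ^\top Q_j=Q_{j+1}T_{j+1}\quad(1\le j<J),\tag{2}$$

$$Q_J^\top Z=U\operatorname{Diag}(s)V^\top,\tag{3}$$

$$\tfrac12(y_i-s_i)^2+\mu\hat r(y_i)\le\tfrac12(w-s_i)^2+\mu\hat r(w)\quad\text{for all }w\ge0,\ i\le\ell,\tag{4}$$

$$X^+=Q_JU\operatorname{Diag}(y)V^\top.\tag{5}$$

Here (2) is the power method, with a fixed number $J$ of thin QR factorizations. Each $Q_j\in\mathbb R^{m\times\ell}$ is orthonormal, and each $T_j$ is zero below the diagonal. Equation (3) is a thin SVD, with $U,V$ orthonormal and $s_1\ge\dots\ge s_\ell\ge0$. In (4), each $y_i$ is nonnegative.

The factors and minimizers need not be unique, and any choice counts as a pass. To save time, [1] sets $y_i=0$ when $s_i\le\gamma$, where $\gamma$ is a cut-off up to which $0$ is a minimizer. This is one way of satisfying (4).

The procedure $\mathsf{InexactPS}(C,R)$ [1, Algorithm 3] repeats passes with input $C$. The first is warm-started with $R$, and each later one with the previous $V$. It returns the first output such that

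$$F(X^+)\le F(C)-c_1\|X^+-C\|_F^2.\tag{6}$$

In [1], $\tau>\rho$ and $c_1=(\tau-\rho)/4$. We need only $c_1>0$.

### 2.3 FaNCL and Its Acceleration

FaNCL [1, Algorithm 4] starts at $X_1=0$ and sets $X_{t+1}=\mathsf{InexactPS}(X_t,R_t)$. The orthonormal matrices $R_t$ are built from earlier iterations. Until Section 4, they may be arbitrary.

FaNCL-acc [1, Algorithm 5] first calls $\mathsf{InexactPS}(Y_t,R_t)$ at an extrapolated point $Y_t$. The output $X^+$ becomes $X_{t+1}$ if $F(X^+)\le F(X_t)-\frac\delta2\|X^+-Y_t\|_F^2$, where $\delta>0$. Otherwise, a FaNCL step is taken.

Let $C_t\in\{X_t,Y_t\}$ be the input of the call that produces $X_{t+1}$. By construction, both algorithms satisfy

$$F(X_{t+1})\le F(X_t)-c\|X_{t+1}-C_t\|_F^2,\tag{7}$$

with $c=c_1$ for FaNCL and $c=\min(c_1,\delta/2)$ for FaNCL-acc. Like the theorems of [1], our results concern runs that generate an infinite sequence $\{X_t\}$.

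## 3 Proposed Analysis

Section 3.1 states the main theorem, and Section 3.2 extends it to a varying regularization parameter. Proofs are collected in Appendix A, where A.1 and A.2 form the whole proof of the main theorem.

### 3.1 Convergence Analysis

We begin with the usual consequence of (7). It includes the $O(1/T)$ rates of [1, Corollaries 3.8 and 3.11].

**Proposition 3.1.** *For both algorithms, $X_{t+1}-C_t\to0$, and*

$$\min_{t\le T}\|X_{t+1}-C_t\|_F^2\le\frac{F(X_1)-\inf F}{cT}.$$

The hypothesis of [1, Theorems 3.9 and 3.12] is the following.

- **H.** If $\mathsf{InexactPS}$ can return its input $X$, then $X$ is a proximal fixed point.

As in the statement in [1], H is a property of the procedure, and no warm start or tie-breaking rule is singled out. We thus take it to cover all the choices allowed in (2)–(4), including both minimizers if there is a tie at $s_i=\gamma$. Section 4 shows that this reading costs nothing for the printed algorithms, and that narrower readings do not suffice for general warm starts.

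**Theorem 3.2.** *Assume B1, B2 and H. Let $\{X_t\}$ be generated by FaNCL or FaNCL-acc, with any warm starts, and let a subsequence $\{X_{t_j}\}$ converge to $X_*$. Then $X_*$ is a proximal fixed point. Moreover, it is a critical point of (1) for every decomposition in Definition 1.*

Coercivity of $f$ only serves to ensure that a limit point exists, through $f(X_t)\le F(X_1)$. Theorem 3.2 therefore also applies to the matrix completion loss, which is not coercive when some entry is unobserved.

### 3.2 Continuation

The pseudocode in [1] also forms a sequence $\lambda_t\downarrow\lambda$, although it does not pass it to $\mathsf{InexactPS}$. Using this sequence does not affect the result.

**Corollary 3.3.** *Theorem 3.2 remains true if iteration $t$ uses $\lambda_t$ in (4), in the acceptance tests, or in both. Hypothesis H is needed only for $\lambda$.*

## 4 Warm-Start Schemes

In this section, we examine the role of H for specific choices of $R_t$.

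### 4.1 Keeping All Columns

The pseudocode in [1] starts from $V_0,V_1\in\mathbb R^{n\times1}$. It takes $R_t$ to be the Q factor of $[V_t,V_{t-1}]$, and $V_{t+1}$ to be the whole matrix $V$ of the pass that produces $X_{t+1}$. With a thin QR factorization, the numbers of columns then grow like the Fibonacci numbers until the step becomes exact.

**Theorem 4.1.** *With these warm starts, Theorem 3.2 and Corollary 3.3 hold without H, however ties are broken.*

### 4.2 Discarding Columns

An efficient implementation has to discard columns. The complexity analysis in [1] keeps only $\operatorname{rank}(X_t)$ columns of $V_t$, and the conference version [2] also removes redundant columns before the QR factorization. Theorem 3.2 covers all such schemes.

The next Proposition shows that, in this generality, H cannot be restricted to the calls made during the run, or to one tie-breaking rule.

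**Proposition 4.2.** *Let $R_t$ be an orthonormal basis of $\operatorname{span}([V_t,V_{t-1}])$. There are a problem satisfying A1–A3 of [1], with the capped-$\ell_1$ regularizer, and a rule for ties in (4), such that:*

1. *under this rule, $\mathsf{InexactPS}$ returns its input only at proximal fixed points, whatever the warm start;*
2. *for all linearly independent $V_0,V_1$, FaNCL converges to a point that is not critical for the standard decomposition, in which $\breve r=\|\cdot\|_*$.*

## 5 Conclusion

The convergence theorem for FaNCL rests on two facts: the steps tend to zero, and the relations defining one pass are preserved under limits. The accuracy of the power method, the length of the inner loop and the form of the extrapolation play no part. Hypothesis H serves to exclude stalling in a subspace. It is unnecessary when all warm-start columns are kept, but cannot be omitted in general.

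## Appendix A: Proofs

### A.1 Proposition 3.1

Summing (7) gives $c\sum_{t\ge1}\|X_{t+1}-C_t\|_F^2\le F(X_1)-\inf F<\infty$. Both claims follow. ∎

### A.2 Theorem 3.2

*The limit is a proximal fixed point.* Consider the last pass of the call that produces $X_{t_j}$. Its output tends to $X_*$. By Proposition 3.1, so does its input $C_{t_j-1}$, and hence its matrix $Z$ tends to $Z(X_*)$.

All the other quantities in these passes are bounded. The matrices $R,Q_1,\dots,Q_J,U,V$ are orthonormal, the triangular factors and $s$ are bounded by (2) and (3), and $\|y\|_2=\|X_{t_j}\|_F$ by (5). As $k\le n$, there is a subsequence along which $k$ is constant and all these quantities converge.

Orthonormality, triangularity, the sign and order constraints, and equations (2), (3) and (5) are preserved in the limit. So is (4), for each fixed $w$, because $\hat r$ is lower semicontinuous. Therefore,

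$$\text{the limit is a pass with input }X_*\text{ and output }X_*.\tag{8}$$

Start $\mathsf{InexactPS}$ at $X_*$ with the limiting warm start, and let this be its first pass. Test (6) reads $F(X_*)\le F(X_*)$, so $X_*$ is returned. By H, $X_*$ is a proximal fixed point.

*Proximal fixed points are critical.* This is well known, and we include the argument for completeness. Take any $S\in\partial\tilde r(X_*)$, which exists as $\tilde r$ is convex and real-valued. For a matrix $D$ and $0<\varepsilon\le1$, compare $X_*$ with $X_*+\varepsilon D$ in the proximal problem:

$$
\begin{aligned}
0&\le\varepsilon\langle\nabla f(X_*),D\rangle+\tfrac{\tau\varepsilon^2}2\|D\|_F^2+\lambda\big(r(X_*+\varepsilon D)-r(X_*)\big)\\
&\le\varepsilon\langle\nabla f(X_*),D\rangle+\tfrac{\tau\varepsilon^2}2\|D\|_F^2+\lambda\varepsilon\big(\breve r(X_*+D)-\breve r(X_*)-\langle S,D\rangle\big).
\end{aligned}
$$

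The second line uses the convexity of $\breve r$ and the subgradient inequality for $\tilde r$. Dividing by $\lambda\varepsilon$ and letting $\varepsilon\to0$ shows that $S-\frac1\lambda\nabla f(X_*)\in\partial\breve r(X_*)$. Thus $X_*$ is critical. ∎

### A.3 Corollary 3.3

Suppose that the tests use $F_t=f+\lambda_tr$. Since $r\ge0$,

$$\inf f\le F_{t+1}(X_{t+1})\le F_t(X_{t+1})\le F_t(X_t)-c\|X_{t+1}-C_t\|_F^2,$$

and summing again gives $X_{t+1}-C_t\to0$. If (4) uses $\mu_t=\lambda_t/\tau$, its limit is still (4) with $\mu$, because $\mu_t\to\mu>0$. Hence (8) holds for the parameter $\lambda$, and the rest of A.2 is unchanged. ∎

### A.4 Theorem 4.1

Let $V_t$ have $k_t$ columns. Then $k_0=k_1=1$, and every pass in iteration $t$ has $\ell=k_{t+1}=\min(d,k_t+k_{t-1})$. So $\ell=d$ for all large $t$. The same is then true of the limiting pass (8), which was obtained without H.

In this pass, $\operatorname{span}(Z)\subseteq\operatorname{span}(Q_J)$. If $d=m$, this holds because $Q_J$ is square. Otherwise $k=n$, so $R$ is invertible and $\operatorname{span}(Z)\subseteq\operatorname{span}(Q_1)$. The inclusion carries over from $Q_j$ to $Q_{j+1}$, since

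$$\operatorname{span}(Z)=\operatorname{span}(ZZ^\top Z)\subseteq\operatorname{span}(ZZ^\top Q_j)\subseteq\operatorname{span}(Q_{j+1}).$$

Hence $Z=Z(X_*)$ has the SVD $(Q_JU)\operatorname{Diag}(s)V^\top$.

It remains to repeat the argument behind generalized singular value thresholding [4]. Mirsky's inequality [14] states that $\|Y-Z\|_F^2\ge\sum_{i=1}^d(\sigma_i(Y)-\sigma_i(Z))^2$ for all $Y,Z\in\mathbb R^{m\times n}$. With (4), it gives

$$\tfrac12\|Y-Z\|_F^2+\mu r(Y)\ge\sum_{i=1}^d\Big(\tfrac12(y_i-s_i)^2+\mu\hat r(y_i)\Big)=\tfrac12\|X_*-Z\|_F^2+\mu r(X_*)\tag{9}$$

for all $Y$. So $X_*$ is a proximal fixed point, and it is critical by the second part of A.2. ∎

### A.5 Proposition 4.2

Take $m=n=3$, $\lambda=\tau=1$ and $\hat r(y)=\min(y,\frac32)$. The solution of (4) is $\max(s_i-1,0)$ for $s_i<2$, and $s_i$ for $s_i>2$. At $s_i=2$ both $1$ and $2$ are solutions, and our rule picks $2$.

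Let $b:\mathbb R\to[1,\frac65]$ equal $\frac65$ on $(-\infty,3]$, equal $1$ on $[5,\infty)$, and be affine on $[3,5]$. Define

$$f(X)=\tfrac1{10}\|X\|_F^2-\int_0^{\operatorname{tr}X}b(u)\,du,\qquad\text{so that}\qquad Z(X)=\tfrac45X+b(\operatorname{tr}X)I.$$

Then $f$ is coercive, and $\nabla f$ is Lipschitz with $\rho=\frac15+\frac3{10}=\frac12$. Thus $c_1=\frac18$.

*Part 1.* Suppose that a pass has input and output $X$, and put $\beta=b(\operatorname{tr}X)$. Let $u_i$ and $v_i$ be the columns of $Q_JU$ and $V$. From $u_i^\top Z=s_iv_i^\top$ and $u_i^\top X=y_iv_i^\top$, we get $\beta u_i=(s_i-\frac45y_i)v_i$. As $0\le y_i\le s_i$, this forces $u_i=v_i$ and $s_i=\frac45y_i+\beta\ge1$. Our rule then leaves two possibilities for each $i$:

$$y_i=5(\beta-1)<1\qquad\text{or}\qquad y_i=5\beta\ge5.$$

If the first held for all $i$, then $\operatorname{tr}X=\sum_iy_i<3$. This would give $\beta=\frac65$ and $y_i=1$, a contradiction. So $\operatorname{tr}X\ge5$, $\beta=1$, and each $y_i$ is $0$ or $5$.

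Hence $X=5\Pi$ for an orthogonal projector $\Pi$, and $Z(X)=5\Pi+(I-\Pi)$. Exact thresholding maps the singular values $5$ and $1$ to $5$ and $0$. As in (9), $X$ is a proximal fixed point.

*Part 2.* Let $P$ be the orthogonal projector onto the plane $L=\operatorname{span}([V_1,V_0])$. We show by induction that $\operatorname{span}(R_t)=L$ and $X_t=(1-e_t)P$, where $e_t=(\frac45)^{t-1}$. This is true for $t=1$.

If it holds for $t$, then $Z(X_t)$ is symmetric and acts on $L$ as the scalar $2-\frac45e_t\in(1,2)$. In the first pass, $Q_J$ and $V$ therefore span $L$, and the output is $(1-\frac45e_t)P$. For $e\in[0,1]$ we have $F((1-e)P)=(e^2-1)/5$. The objective thus drops by $9e_t^2/125$, while (6) asks for $e_t^2/100$. The output is accepted, which completes the induction.

Consequently, $X_t\to P$. The convex function $\tilde r(X)=\|X\|_*-r(X)=\sum_i\max(\sigma_i(X)-\frac32,0)$ vanishes near $P$, so $\partial\tilde r(P)=\{0\}$. Subgradients of the nuclear norm have spectral norm at most $1$, whereas $\nabla f(P)=\frac15P-\frac65I$ has spectral norm $\frac65$. Hence $P$ is not critical. ∎
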